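# Correlated-PCA with Known Noise Directions: Recovering Every Subspace in Polynomial Time, and an $r$ versus $r^2$ Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated-PCA asks for the $r$-dimensional subspace of a data sequence observed in data-dependent noise. Existing guarantees need weak noise and degrade polynomially with the condition number $f$. We study the case in which the directions that the noise can occupy are known at each time, as they are for missing data. We give a one-pass polynomial-time algorithm that allows any subspace, any noise magnitude and any sequence of noise directions. If a sample supplies $\gamma$ constraints per unresolved dimension, order $r/\gamma$ samples are needed to determine the subspace. Our algorithm uses $\tilde O(r^2/\gamma)$, with logarithmic dependence on $f$ and on the accuracy. It needs no incoherence and works with as few as $r+1$ observed entries per sample. We also prove a low-degree lower bound. Under the low-degree conjecture, it shows that no polynomial-time algorithm improves the factor $r^2$.

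## 1 Introduction

The usual analysis of Principal Components Analysis (PCA) treats the noise as uncorrelated with the data. This fails in simple situations: setting a missing entry to zero adds noise equal to minus the signal. Vaswani and Guo [1] named the resulting problem correlated-PCA. They showed that eigenvalue decomposition (EVD) attains subspace error $\epsilon$ from order $f^2r^2\epsilon^{-2}\log n$ samples of length $n$, provided that the noise is weak and changes direction quickly. They reduced the dependence on $f$ for clustered spectra, and asked how far their assumption on the noise can be relaxed.

We answer this question when the noise directions are known. In that case identifiability can replace their assumption, at the price of a factor $\tilde O(r)$ in the number of samples.

**Contributions.** (1) We develop an algorithm, *sieve-EM*, and show that it recovers an arbitrary subspace from $\tilde O(r^2/\gamma)$ samples (Theorem 3.1). A parameter count shows that order $r/\gamma$ samples are necessary. For deterministic patterns, sieve-EM needs $\tilde O(r^2)$ groups of samples of a kind for which $r+1$ groups were known to give uniqueness [5]. That uniqueness result came with no efficient algorithm.

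(2) We construct instances that are determined by $(r+1)(n-r)$ samples, and prove a low-degree bound for them up to $cnr^2$ samples (Theorem 4.1). Under the low-degree conjecture, the bound in (1) is therefore optimal up to logarithmic factors. Only this last conclusion is conditional.

Earlier efficient methods for exact recovery rely on incoherence together with a restriction on the pattern or a good initial estimate [3, 4, 8, 9, 11], or on uniform sampling [10]. Some randomness is needed, since worst-case matrix completion is hard [7]. We use only the randomness of the coefficients, which is already part of the model of [1]. Sec. 5 gives detailed comparisons.

**Notation.** A prime denotes transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. A *basis matrix* $F$ has orthonormal columns, and $\dim F$ is their number. The subspace error is $\mathrm{SE}(F,P)=\|(I-FF')P\|$. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters.

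### 1.1 Problem definition

For $t=1,\dots,\alpha$ we observe
$$y_t=\ell_t+w_t+v_t,\qquad \ell_t=Pa_t,\qquad A_tw_t=0 .$$
Here $P$ is an unknown $n\times r$ basis matrix with $1\le r<n$. The *pattern* $A_t$ is a known matrix with at most $n$ rows and $\|A_t\|\le1$. The noise $w_t$ is any vector in $\ker A_t$, with any size and any dependence on the data. This covers the model $w_t=M_{2,t}M_{1,t}\ell_t$ of [1] whenever $\operatorname{range}(M_{2,t})$ is known. The term $v_t$ is a very small arbitrary perturbation, such as rounding error. We work with
$$b_t:=A_ty_t=A_t(\ell_t+v_t).$$

**Assumption 1.1.** There is a matrix $\Lambda$ with $f^{-1}I\preceq\Lambda\preceq I$ such that, given the past and $A_t$, the vector $g_t=\Lambda^{-1/2}a_t$ satisfies
$$\mathbb E[g_tg_t']=I,\qquad \mathbb E[\|g_t\|^2g_tg_t']\preceq\kappa I .$$

Write $\Sigma=P\Lambda P'$. Always $\kappa\ge r$. Gaussian coefficients have $\kappa=r+2$, and the bounded coefficients of [1] have $\kappa=O(r)$. The patterns may depend on $P$ and on the past.

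Let $F$ be a basis matrix whose range contains that of $P$. A sample helps to locate $P$ inside $F$ only if it sees more than $r$ dimensions of $F$.

**Definition 1.2.** For $\nu\ge0$, the *excess* of $A$ on $F$ is
$$\mathrm{ex}_\nu(A,F)=\max\big(0,\ \#\{\text{singular values of }AF\text{ larger than }\nu\}-r\big).$$

1. A time interval is a *$\nu$-informative window* if, for every unit vector $u\perp\operatorname{range}(P)$, it contains a $t$ with $\mathrm{ex}_\nu(A_t,[P\ u])=1$.
2. The *rate* of a random pattern $A$ is
$$\gamma_\nu=\inf_{\operatorname{range}(F)\supsetneq\operatorname{range}(P)}\frac{\mathbb E\,\mathrm{ex}_\nu(A,F)}{\dim F-r}.$$

An informative window would determine $P$ if the whole subspaces $\operatorname{range}(A_tP)$ were revealed. We see only one point of each, and a pattern may never recur.

The parameter $\nu$ enters our bounds only through $\log(1/\nu)$. By compactness, a $0$-informative window is $\nu$-informative for some $\nu>0$. Similarly $\gamma_\nu\uparrow\gamma_0$ as $\nu\downarrow0$. Indeed, the ratio above is lower semicontinuous on a compact set of subspaces, and increases to its value at $\nu=0$.

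### 1.2 Examples

In *PCA-missing*, $A_t$ selects the entries outside a missing set $\mathcal T_t$. As in [1], suppose that $\|I_{\mathcal T_t}'P\|\le q$. Then
$$\sigma_{r+1}(A_t[P\ u])^2\ge1-q^2-\|I_{\mathcal T_t}'u\|^2 .$$
So a window in which each entry is missing at most a fraction $\beta$ of the time is $\nu$-informative whenever $\nu^2<1-q^2-\beta$.

Much sparser patterns also qualify. Take $n-r$ samples with $r+1$ observed entries each, such that any $s$ of them cover at least $s+r$ coordinates. They form an informative window for almost every $P$ [5]. For random entries we have the following, proved in Sec. 7.

**Lemma 1.3.** Let $r\le k_0<k\le n$. Suppose that, with probability at least $1/2$, a uniformly random set of $k_0$ rows of $P$ contains an $r\times r$ submatrix with least singular value at least $\sigma>0$. If $A$ selects $k$ uniformly random entries, then $\gamma_\nu\ge(k-k_0)/(2n)$ for $\nu=\sigma^2/(4n)$.

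Other examples are column-wise compressive sensing [13], where the $A_t$ are dense, and completion of data on an algebraic variety by tensor lifting [14], where the lifted patterns are far from uniform.

## 2 Recovery with Unlimited Computation

We first record the benchmark. Let $v_t=0$. An $r$-dimensional subspace $\mathcal S$ *fits* the data if $b_t\in A_t\mathcal S$ for all $t$.

**Proposition 2.1.** Fix the patterns.

1. Suppose that $\dim F=r+j$ and $\sum_t\mathrm{ex}_0(A_t,F)<rj$. Then, for almost every true subspace inside $\operatorname{range}(F)$ and almost all coefficients, infinitely many subspaces fit the data. For i.i.d. patterns and $\alpha<r/(2\gamma_0)$, the hypothesis holds with probability at least $1/2$ for some fixed $F$ whose range contains that of $P$.
2. Suppose that each $A_t$ has $r+1$ rows and that there are $r+1$ disjoint $0$-informative windows. Then, for almost all coefficients, only $\operatorname{range}(P)$ fits the data.

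*Proof:* These are dimension counts of the type used in [5, 6]. See Sec. 7.

Part 1 includes subspaces arbitrarily close to $\operatorname{range}(P)$. Thus order $r/\gamma_0$ samples are necessary for exact recovery near any given instance.

## 3 Sieve-EM

### 3.1 Sieve-EM algorithm

The algorithm keeps a basis matrix $F$ whose range nearly contains that of $P$, and a full-rank covariance estimate $B$ on this range. It splits each measurement into directions of negligible and non-negligible predicted variance.

The negligible directions are nearly orthogonal to the data, and are recorded in a matrix $D$. If more than $r$ directions are non-negligible, then $B$ is certainly wrong, and the algorithm makes a step of online expectation-maximization (EM) [15]. Once $D$ rules out half of the surplus dimensions, $F$ is reduced and a new stage begins.

Given $\nu,\epsilon,\delta\in(0,1)$, set
$$X=\frac{2000\,n\alpha\kappa f}{\nu\epsilon\delta},\qquad J=\lfloor\log_2n\rfloor+1,\qquad \eta=\frac1{144\kappa r},\qquad \tau_i=X^{-10(J+1-i)} .$$

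**Algorithm 1 (sieve-EM).** Start in stage $i=1$ with $F=U_0=I_n$, $B=I$ and $D=0$. For $t=1,\dots,\alpha$, let $j=\dim F-r$ and do the following.

1. *Split.* Let $E_t$ be a basis matrix for the eigenvectors of $A_tFBF'A_t'$ with eigenvalues at least $\tau_i$. Set
$$H=E_t'A_tF,\qquad R_t=(I-E_tE_t')A_tF,\qquad e_t=\max(0,\dim E_t-r).$$
2. *Record.* Set $D\leftarrow D+R_t'R_t$.
3. *Update.* If $e_t\ge1$, compute
$$\hat x=BH'(HBH')^{-1}E_t'b_t,\qquad V=B-BH'(HBH')^{-1}HB,$$
$$B\leftarrow\frac{B+\eta(\hat x\hat x'+V)}{1+\eta}+\frac{\eta e_t}{16j}\,V,$$
and then lower to $1$ every eigenvalue of $B$ that exceeds $1$.
4. *Sieve.* Set $U_t=FO$, where $O$ is a basis matrix for the eigenvectors of $D$ with eigenvalues at most $\nu^2/16$. If $\dim U_t\le r$, stop and output $\hat P=U_t$. Otherwise, if $\dim U_t\le r+j/2$, begin stage $i+1$ with $F=U_t$, $B=I$ and $D=0$.

There are at most $J$ stages. Each sample costs a constant number of matrix products, inverses and EVDs of size at most $n$.

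### 3.2 Main result

Define $L=11J\log X$, $K=4nLJ/\delta$, and
$$W=\frac{102\,JL\log K}{\eta}=O\Big(\kappa r\cdot\log^2n\cdot\log X\cdot\log\frac{n\log X}{\delta}\Big).$$
Thus $W=\tilde O(r^2)$ when $\kappa=O(r)$.

**Theorem 3.1 (sieve-EM result).** Suppose that Assumption 1.1 holds and that $\|v_t\|\le X^{-5J-3}$ for all $t$. With probability at least $1-\delta$, both of the following hold.

1. Every $U_t$ computed by Algorithm 1 satisfies $\mathrm{SE}(U_t,P)\le\epsilon$. In particular, if the algorithm stops, then $\hat P$ has $r$ columns and $\mathrm{SE}(\hat P,P)\le\epsilon$.
2. The algorithm stops if $[1,\alpha]$ contains at least $W$ disjoint $\nu$-informative windows.

For random patterns, we also have the following.

3. Suppose that each $A_t$, given the past, has rate $\gamma_\nu\ge\gamma$, and that $\alpha\ge4W/\gamma$. Then, with probability at least $1-2\delta$, the algorithm stops with $\mathrm{SE}(\hat P,P)\le\epsilon$.

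*Proof:* See Sec. 8.

Part 1 assumes nothing about the patterns. Stopping is therefore a certificate of accuracy, and the user need not verify Definition 1.2.

**Application to PCA-missing.** Lemma 1.3 gives the following.

**Corollary 3.2.** Let $\kappa=O(r)$ and let $P$ satisfy the hypothesis of Lemma 1.3. If each sample reveals an independent uniformly random set of $k$ entries, sieve-EM succeeds with $\tilde O(nr^2/(k-k_0))$ samples. The dependence on $f$, $1/\sigma$ and $1/\epsilon$ is logarithmic.

For example, $r+1$ entries per sample suffice as soon as half of the $r\times r$ minors of $P$ are nonzero.

## 4 The Factor $r^2$

Let $k=r+1$. Draw a uniformly random $n\times r$ basis matrix $P$. Independently for each $t$, draw a uniformly random $k\times r$ basis matrix $\Theta_t$, a $k\times n$ standard Gaussian matrix $G_t$, and $a_t\sim\mathcal N(0,I_r)$. The *planted* law $\mathcal P$ is that of the samples
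$$\tilde A_t=\sqrt k\,\Theta_tP'+G_t(I-PP'),\qquad \tilde b_t=\tilde A_tPa_t=\sqrt k\,\Theta_ta_t .$$
Dividing each pair by $\|\tilde A_t\|$ gives an instance of Sec. 1.1. Under the *null* law $\mathcal Q$, the $\tilde b_t$ keep their law, and the $\tilde A_t$ are standard Gaussian and independent of them.

The point of the construction is that the conditional covariance $k\Theta_t\Theta_t'$ of $\tilde b_t$ differs from $kI$ in one direction only. Define the degree-$d_0$ advantage by
$$\mathrm{Adv}=\sup\big\{\mathbb E_{\mathcal P}\,p\ :\ p\text{ a polynomial of degree at most }d_0,\ \mathbb E_{\mathcal Q}\,p^2\le1\big\}.$$

**Theorem 4.1.** Let $r\ge12$ and $r^2\le d_0\le n/(1024r^{10})$.

1. Given $P$, the planted instance has $f=1$, $\kappa=r+2$, and $\gamma_\nu\ge1/(2n)$ for $\nu=1/(50n)$. Almost surely, $(r+1)(n-r)$ samples determine $\operatorname{range}(P)$.
2. With at most $nr^2/64$ samples, $\mathrm{Adv}^2\le3e^{r^2/8}$.
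3. Suppose that an algorithm, given $\alpha\le nr^2/128$ planted samples, finds with probability $\pi$ a unit vector $\hat u$ with $\|P'\hat u\|^2\ge1/2$. Then, with polynomial extra time, there is a test on $\alpha+n\le nr^2/64$ samples that accepts with probability at least $\pi-O(1/n)$ under $\mathcal P$, and at most $e^{-n/512}$ under $\mathcal Q$.

*Proof:* See Sec. 10.

To combine parts 2 and 3, let $r\to\infty$ with $r=n^{o(1)}$. Consider $N_0=\lceil e^{r^2}\rceil$ independent data sets of $\lfloor nr^2/64\rfloor$ samples each. The task is to decide whether all are null, or one of them, at a uniformly random position, is planted.

Let $L_i$ be the polynomial of degree at most $d_0$ in data set $i$ that represents $\mathbb E_{\mathcal P}$ on such polynomials. Under the null law the $L_i$ are independent, with mean $1$ and second moment $\mathrm{Adv}^2$. Their average represents the planted expectation in the new problem. Its squared advantage is therefore
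$$1+(\mathrm{Adv}^2-1)/N_0=1+o(1).$$
This holds up to degree $n^{1-o(1)}$, which exceeds every fixed power of the logarithm of the input size.

In this situation the *low-degree conjecture* [18] asserts that no polynomial-time test separates the two hypotheses by a constant in acceptance probability. If $\pi$ is bounded below, running the test of part 3 on every data set does separate them, because $N_0e^{-n/512}\to0$.

**Corollary 4.2 (conditional).** Assume the low-degree conjecture for the problem just described. Then no polynomial-time algorithm attains $\mathrm{SE}(\hat P,P)\le1/\sqrt2$ with constant probability from $nr^2/128$ planted samples. Hence the factor $r^2/\gamma$ in Theorem 3.1 is optimal up to logarithms.

The conjecture is not a theorem. It has exceptions, including one for a robust subspace recovery problem [21].

## 5 Discussion

**Comparison with results for correlated-PCA.** In the notation of Sec. 1.2, the EVD guarantees of [1, 2] need $qf\sqrt\beta\lesssim\epsilon$. They do not give exact recovery at a fixed noise level.

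NORST-miss [3] converges linearly, using order $f^2r\log n\log(1/\epsilon)$ samples. It needs a $\mu$-incoherent $P$, and missing fractions at most $c/(\mu r)$ per sample and $c/f^2$ per coordinate. The primePCA method [4] allows heterogeneous patterns, but needs incoherence and an accurate initial estimate. Theorem 3.1 has none of these restrictions.

The earlier methods keep advantages in their own regimes. They are faster, the bounds of [2, 3] are linear in $r$, and EVD does not need to know the noise directions.

**Comparison with matrix completion.** For uniformly sampled entries of incoherent matrices, nuclear norm minimization now attains the optimal order [8, 9]. Without incoherence, [10] completes most rows and columns, again under uniform sampling. The deterministic patterns of [11] must be expanders. These results do not cover general patterns or $r+1$ entries per column.

Moment methods [12] work with even fewer entries per column, but their error decays only polynomially in the sample size. General patterns are treated in [5, 6] through systems of polynomial equations. To our knowledge, Theorem 3.1 is the first polynomial-time counterpart of the window condition in [5, Corollary 1].

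**Origins of the techniques.** Divergence from the truth is a classical potential for EM-type recursions in mixture models [16], and its log-determinant form is familiar in online metric learning [17]. Lemma 8.6(2) uses the determinant argument standard in linear bandits. The Hermite calculation follows the approach of [19]. Deriving hardness of recovery from tests with very small false alarm probability, and hiding one planted data set among many, follow [20].

## 6 Conclusions and Future Work

When the noise directions are known, correlated-PCA can be solved in polynomial time within a factor $\tilde O(r)$ of the parameter count, for every subspace and every pattern law. Under the low-degree conjecture this factor cannot be removed in general.

Our hard instances use dense measurements. Whether the gap persists for coordinate patterns is open. Theorem 3.1 tolerates only a quasi-polynomially small $v_t$, and polynomial tolerance at the same sample size would be useful. We have not treated unknown noise directions.

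## References

[1] N. Vaswani, H. Guo. Correlated-PCA: Principal components' analysis when data and noise are correlated. NIPS 2016.

[2] P. Narayanamurthy, N. Vaswani. Fast robust subspace tracking via PCA in sparse data-dependent noise. arXiv:2006.08030.

[3] P. Narayanamurthy, V. Daneshpajooh, N. Vaswani. Provable subspace tracking from missing data and matrix completion. arXiv:1810.03051.

[4] Z. Zhu, T. Wang, R. Samworth. High-dimensional principal component analysis with heterogeneous missingness. arXiv:1906.12125.

[5] D. Pimentel-Alarcón, N. Boston, R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596.

[6] F. Király, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. JMLR, 2015.

[7] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT 2014.

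[8] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[9] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[10] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. FOCS 2023.

[11] S. Bhojanapalli, P. Jain. Universal matrix completion. ICML 2014.

[12] S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. ICML 2023. See also H. Zhang, Z. Zhang, H. Nguyen, G. Lan, arXiv:2601.12213.

[13] S. Nayer, N. Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. IEEE Trans. Inform. Theory, 2023.

[14] G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, R. Nowak. Tensor methods for nonlinear matrix completion. SIAM J. Math. Data Sci., 2021.

[15] O. Cappé, E. Moulines. On-line expectation-maximization algorithm for latent data models. JRSS B, 2009.

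[16] I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. Statistics & Decisions, 1984. See also S. Tokdar, R. Martin, J. Ghosh, Consistency of a recursive estimate of mixing distributions, Ann. Statist., 2009.

[17] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. ICML 2007.

[18] S. Hopkins. Statistical inference and the sum of squares method. PhD thesis, Cornell, 2018.

[19] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[20] Z. Li. Algorithmic contiguity from low-degree conjecture and its consequences in correlated random graphs, 2025. See also J. Ding, Y. Hua, L. Slot, D. Steurer, Low degree conjecture implies sharp computational thresholds in stochastic block model, 2025.

[21] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

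# Supplementary Material

## 7 Proofs of Lemma 1.3 and Proposition 2.1

**Proof of Lemma 1.3.** Write $F=[P\ \bar P]$, where $\bar P$ has $j$ columns. Here subscripts select rows. Reveal $k_0$ of the observed indices, and suppose that they contain an $r$-set $\mathcal I$ with $\|P_{\mathcal I}^{-1}\|\le1/\sigma$.

The matrix $Y=\bar P-PP_{\mathcal I}^{-1}\bar P_{\mathcal I}$ vanishes on $\mathcal I$. Since $\bar P'Y=I$, we have $\sigma_{\min}(Y)\ge1$. Choose a $j$-set $\mathcal J$ that maximizes $|\det Y_{\mathcal J}|$. By Cramer's rule, the entries of $YY_{\mathcal J}^{-1}$ lie in $[-1,1]$. Hence $\|Y_{\mathcal J}^{-1}\|\le n$.

Now $Y_{\mathcal J}$ is the Schur complement of $P_{\mathcal I}$ in $F_{\mathcal I\cup\mathcal J}$. Block inversion gives
$$\|F_{\mathcal I\cup\mathcal J}^{-1}\|\le\sigma^{-1}+(1+\sigma^{-2})n<1/\nu .$$
So every subset of these rows has all its singular values above $\nu$, and the excess is at least the number of observed indices in $\mathcal J$. Each index is observed with conditional probability at least $(k-k_0)/n$. ∎

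**Proof of Proposition 2.1.** We use two standard facts about semialgebraic maps. The image has dimension at most that of the domain. The domain has dimension at most that of the image plus the largest fiber dimension.

*Part 1.* Let $k_t=\operatorname{rank}(A_tF)$. Almost every $r$-dimensional $\mathcal S\subset\operatorname{range}(F)$ has $\dim A_t\mathcal S=\min(r,k_t)$ for all $t$. The pairs consisting of such an $\mathcal S$ and data that it fits form a manifold of dimension $rj+\sum_t\min(r,k_t)$.

The data lie in a space of dimension $\sum_tk_t$, which is strictly smaller by hypothesis. So the finite fibers of the projection onto the data form a null set of the manifold.

For i.i.d. patterns, choose $F$ with $\mathbb E\,\mathrm{ex}_0(A,F)\le rj/(2\alpha)$ and apply Markov's inequality.

*Part 2.* Keep only the times with $\operatorname{rank}(A_tP)=r$. Let $c_t=A_t'n_t$, where $n_t$ is a unit normal to $\operatorname{range}(A_tP)$. A window is informative exactly when its vectors $c_t$ span $\operatorname{range}(P)^\perp$.

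For $\mathcal S\ne\operatorname{range}(P)$, let $\mathcal T=\{t:c_t\not\perp\mathcal S\}$. The space $\{c_t:t\notin\mathcal T\}^\perp$ contains both subspaces, so its dimension is $r+j$ with $j\ge1$. Each informative window meets $\mathcal T$ at least $j$ times. Thus $|\mathcal T|\ge(r+1)j$.

For $t\in\mathcal T$, the space $A_t\mathcal S$ has dimension at most $r$ and differs from $\operatorname{range}(A_tP)$. So fitting confines $a_t$ to a proper subspace. The subspaces $\mathcal S$ with a given $\mathcal T$ form a set of dimension at most $rj$. Hence the coefficients fitted by one of them have codimension at least $(r+1)j-rj\ge1$. There are finitely many sets $\mathcal T$. ∎

## 8 Proof of Theorem 3.1

### 8.1 Overall idea

We track a log-determinant divergence between $B$ and the true covariance. An EM step lowers it by about $\eta$ times the error of $B$ on the measured directions. Sampling noise raises it by about $\eta^2\kappa r$. The rule $e_t\ge1$ ensures that the first effect dominates.

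The extra multiple of $V$ in step 3 controls the unmeasured directions. This makes the decrease multiplicative, and limits a stage to $\sum_te_t=\tilde O(\kappa rj)$. Finally, informative patterns must either spend this budget or enlarge $D$.

### 8.2 Main lemmas

Fix a stage and condition on the history at its start. Write $\tau=\tau_i$ and $\dim F=r+j$. Throughout this subsection, assume that
$$\|(I-FF')\Sigma^{1/2}\|\le X^{-3}\sqrt\tau. \tag{1}$$
The parameters satisfy $X^{-10J}\le\tau\le X^{-10}$ and $\|v_t\|\le X^{-3}\sqrt\tau$. Also $4n\le K\le X^2$, since $J\le1.5\log X$.

By (1), $\Sigma_F:=F'\Sigma F$ has rank $r$. Write $\Sigma_F=Q\Lambda_FQ'$, where $Q$ is a basis matrix and $(2f)^{-1}I\preceq\Lambda_F\preceq I$. Define
$$S=B^{-1/2}\Sigma_FB^{-1/2},\qquad \Phi=\operatorname{tr}S+\log\det B-r-\log\det\Lambda_F+jL .$$
At an update, define also
$$\Pi=B^{1/2}H'(HBH')^{-1}HB^{1/2},\qquad z=B^{-1/2}\hat x,\qquad \theta=\frac{\eta e_t}{16j}.$$
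Then $\Pi$ is an orthogonal projector of rank $r+e_t$, and its range contains $z$. Moreover $V=B^{1/2}(I-\Pi)B^{1/2}$. So the new estimate, before its eigenvalues are lowered, is $B^{1/2}TB^{1/2}$, where
$$T=\frac{I+\eta zz'}{1+\eta}\ \text{ on }\operatorname{range}(\Pi),\qquad T=(1+\theta)I\ \text{ on its complement.} \tag{2}$$

**Lemma 8.1.** Throughout the stage, $e^{-L}I\preceq B\preceq I$.

*Proof.* By (2), $T^{-1}\preceq I+\eta\Pi$. So the inverse increases by at most $\eta H'(HBH')^{-1}H\preceq\tau^{-1}I$. Lowering eigenvalues replaces $\|B^{-1}\|$ by $\max(1,\|B^{-1}\|)$. Hence $\|B^{-1}\|\le1+\alpha/\tau\le e^L$. ∎

Let $h(x)=x^2$ for $|x|\le1$, and $h(x)=2|x|-1$ otherwise. For a positive semidefinite matrix $C$, let $\mathcal H(C)=\sum_ih(\lambda_i(C)-1)$. Let $S_\Pi$ be the compression of $S$ to $\operatorname{range}(\Pi)$.

**Lemma 8.2 (the potential).**

1. $\Phi\ge0$ and $\operatorname{tr}S\le2\Phi+2r$. At the start of the stage, $\Phi\le nL$.
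2. Just before an update, $\Phi\ge1$ and
$$\Phi\le jL+4L\,\mathcal H(S_\Pi)+\operatorname{tr}((I-\Pi)S). \tag{3}$$
3. Lowering eigenvalues to $1$ does not increase $\Phi$.

*Proof.* Let $s_1\ge\dots\ge s_r$ be the nonzero eigenvalues of $S$. Since $B\preceq I$, each is at least $1/(2f)\ge e^{-L}$. Put $N=Q_\perp'BQ_\perp$ and $\varphi(s)=s-1-\log s$. Jacobi's identity $\det(Q'B^{-1}Q)=\det N/\det B$ gives
$$\Phi=\sum_{i\le r}\varphi(s_i)+\log\det(e^LN).$$
By Lemma 8.1, the last term lies in $[0,jL]$.

(1) Use $\varphi\ge0$ and $s\le2\varphi(s)+2$. When $B=I$, each $s_i$ lies in $[e^{-L},1]$, so $\varphi(s_i)\le L$.

(2) If $e_t\ge1$, then $B$ has $r+1$ eigenvalues at least $\tau$, because $\|A_tF\|\le1$. By interlacing, $\|N\|\ge\tau$. Hence $\Phi\ge\log(e^L\tau)\ge1$.

Let $\tilde s_i\le s_i$ be the $r$ largest eigenvalues of $S_\Pi$. The others are zero, so
$$\sum_i\varphi(s_i)=\operatorname{tr}((I-\Pi)S)+\sum_i(\tilde s_i-1-\log s_i).$$
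If $\tilde s_i\ge1/2$, the summand is at most $\varphi(\tilde s_i)\le h(\tilde s_i-1)$. Otherwise it is at most $L\le4Lh(\tilde s_i-1)$. This proves (3).

(3) Lowering an eigenvalue $\lambda>1$ with eigenvector $u$ changes $\Phi$ by $(u'\Sigma_Fu)(1-1/\lambda)-\log\lambda\le0$. ∎

**Lemma 8.3 (one EM step).** Let $g\in\mathbb R^r$ satisfy the moment conditions of Assumption 1.1. Let $Z$ be a fixed $k\times r$ matrix and $C=ZZ'$. For $x\in\mathbb R^k$, put
$$T_x=\frac{I+\eta xx'}{1+\eta},\qquad \Delta(x)=\operatorname{tr}((T_x^{-1}-I)C)+\log\det T_x .$$
If $\eta\le1/(9\kappa)$, then
$$\mathbb E\,\Delta(Zg)\le-\tfrac\eta2\mathcal H(C)+9\eta^2\kappa r .$$
Moreover, $\Delta$ is Lipschitz with constant $(4\|C\|+1)\sqrt\eta$.

The proof is in Sec. 9.

**Lemma 8.4 (few updates).** With probability at least $1-\delta/J$, we have $\operatorname{tr}S\le K$ throughout the stage, and
$$\sum_{t\text{ in the stage}}e_t\le\frac{33\,jL\log K}{\eta}.$$

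*Proof.* Consider an update at which $\Phi\le K/4$, so that $\operatorname{tr}S\le K$. Condition on the past and on $A_t$. We have $z=z_0+\xi$, where
$$z_0=\Pi B^{-1/2}F'\ell_t,\qquad \|\xi\|\le\tau^{-1/2}\big(\|(I-FF')\ell_t\|+\|v_t\|\big).$$
The vector $z_0$ is linear in $g_t$ and has second moment $S_\Pi$. By (1), $\mathbb E\|\xi\|\le2\sqrt rX^{-3}$.

Apply Lemma 8.3 with $C=S_\Pi$, and write $\mathcal H=\mathcal H(S_\Pi)$. The first block of (2) changes $\Phi$ in expectation by at most
$$-\tfrac\eta2\mathcal H+9\eta^2\kappa r+10K\sqrt{\eta r}\,X^{-3}\le-\tfrac\eta2\mathcal H+\tfrac\eta{16}+\tfrac\eta{16}.$$
Let $\rho=\operatorname{tr}((I-\Pi)S)$. The second block has dimension at most $j$, and $\theta\le1$. So it changes $\Phi$ by at most
$$-\frac{\theta\rho}2+j\theta=-\frac{\eta e_t\rho}{32j}+\frac{\eta e_t}{16}.$$
The matrix $S_\Pi$ has at least $e_t$ zero eigenvalues. Thus $\mathcal H\ge e_t\ge1$. By Lemma 8.2(3), the new potential $\Phi_+$ satisfies
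$$\mathbb E\Phi_+-\Phi\le-\frac{5\eta}{16}\mathcal H-\frac{\eta e_t\rho}{32j}.$$
Since $e_t\le j$, inequality (3) gives $e_t\Phi/(jL)\le5\mathcal H+e_t\rho/j$. Therefore
$$\mathbb E\Phi_+\le\Big(1-\frac{\eta e_t}{32jL}\Big)\Phi .$$

Let $\Phi_t$ be the potential after time $t$. With sums taken over the stage, the process
$$\Phi_t\exp\Big(\frac\eta{32jL}\sum_{s\le t}e_s\Big),$$
stopped when it first exceeds $K/4$, is a nonnegative supermartingale. Its initial value is at most $nL$. By the maximal inequality, it exceeds $K/4$ with probability at most $4nL/K=\delta/J$.

Outside this event, $\operatorname{tr}S\le K$ always. Just before the last update we have $\Phi\ge1$, so the earlier $e_s$ sum to at most $32jL\log K/\eta$. The last update adds at most $j$. ∎

The remaining lemmas hold on the event of Lemma 8.4.

**Lemma 8.5 (the sieve keeps the signal).** Every $U_t$ computed in the stage satisfies
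$$\|(I-U_tU_t')\Sigma^{1/2}\|\le X^2\sqrt\tau\qquad\text{and}\qquad \mathrm{SE}(U_t,P)\le\min(\epsilon,\nu/4).$$

*Proof.* At each split, $\Sigma_F\preceq KB$ and $R_tBR_t'\preceq\tau I$. So $\|R_tF'\Sigma^{1/2}\|^2\le K\tau$, and
$$\|\Sigma^{1/2}FDF'\Sigma^{1/2}\|\le\alpha K\tau. \tag{4}$$
Also $FF'-U_tU_t'\preceq16\nu^{-2}FDF'$. With (1), this gives
$$\|(I-U_tU_t')\Sigma^{1/2}\|\le X^{-3}\sqrt\tau+4\sqrt{\alpha K\tau}/\nu\le X^2\sqrt\tau\le X^{-3}.$$
Hence $\mathrm{SE}(U_t,P)\le\sqrt fX^{-3}\le\min(\epsilon,\nu/4)$. ∎

**Lemma 8.6 (progress).**

1. If a $\nu$-informative window lies inside the stage and ends at time $t$, then the sum of $e_s$ over the window is at least $\dim U_t-r$.
2. Let $d_t=\mathrm{ex}_{\nu/2}(A_t,U_{t-1})$. Over the stage, $\sum_td_t\le\sum_te_t+jL$.

*Proof.* (1) Impose the following linear conditions on $u\in\operatorname{range}(U_t)$. First, $P'u=0$. Second, for each $s$ in the window with $\operatorname{rank}(E_s'A_sP)=r$, require $E_s'A_su\in\operatorname{range}(E_s'A_sP)$. These are at most $r+\sum_se_s$ conditions. If the claim fails, some unit vector $u$ satisfies them all.

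Then $E_s'A_s[P\ u]$ has rank at most $r$ for every $s$ in the window. Since $R_s'R_s\preceq D$, we have $\|(I-E_sE_s')A_sU_t\|\le\nu/4$. Using Lemma 8.5,
$$\sigma_{r+1}(A_s[P\ u])\le\|(I-E_sE_s')A_s[P\ u]\|\le\nu/2+\nu/4 .$$
This contradicts the definition of an informative window.

(2) Let $\Psi=\log\det(I+16D/\nu^2)$, which starts at zero and never decreases. Write $U_{t-1}=FO$. The matrices $A_tU_{t-1}$ and $R_tO$ differ by a matrix of rank at most $r+e_t$. So $R_tO$ has at least $d_t-e_t$ singular values above $\nu/2$.

Before time $t$ we have $(\nu^2I/16+D)^{-1}\succeq8\nu^{-2}OO'$. Hence $\Psi$ increases at time $t$ by at least
$$\log\det(I+8\nu^{-2}R_tOO'R_t')\ge\max(0,d_t-e_t)\log3 .$$

By (4), $\|Q'DQ\|\le2f\alpha K\tau$. So the $r$ smallest eigenvalues of $D$ contribute at most $32rf\alpha K\tau/\nu^2\le1$ to $\Psi$. The other $j$ eigenvalues are at most $\alpha$, and contribute at most $2j\log X$. Thus $\Psi\le jL$. ∎

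### 8.3 Proof of Theorem 3.1

Condition (1) holds in the first stage because $F=I$. Since $X^2\sqrt{\tau_i}=X^{-3}\sqrt{\tau_{i+1}}$, Lemma 8.5 passes it from each stage to the next. By a union bound, with probability at least $1-\delta$ the lemmas hold in every stage. Call this event $\mathcal G$. Part 1 follows from Lemma 8.5.

Put $W_0=34L\log K/\eta$, so that $W=3JW_0$. On $\mathcal G$, both $\sum e_t$ and $\sum d_t$ are at most $jW_0$ in each stage.

For part 2, suppose that $\mathcal G$ holds and the algorithm has not stopped. Fewer than $J$ of the windows contain a change of stage. Each other window has $\sum e_s>j/2$, by Lemma 8.6(1). So each stage contains at most $2W_0$ of them. The total is less than $J+2JW_0\le W$, a contradiction.

For part 3, define $\omega_t=d_t/(\dim U_{t-1}-r)$ if the algorithm is running and $\mathrm{SE}(U_{t-1},P)\le\nu/4$. Otherwise set $\omega_t=1$. Then $0\le\omega_t\le1$.

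In the first case, write $U=U_{t-1}$. Its range is the orthogonal sum of $\operatorname{range}(UU'P)$ and $\operatorname{range}(U)\cap\operatorname{range}(P)^\perp$. Replace the first summand by $\operatorname{range}(P)$. This gives a basis matrix $\tilde U$ of the same dimension, with $\|UU'-\tilde U\tilde U'\|\le\nu/4$. Therefore $d_t\ge\mathrm{ex}_\nu(A_t,\tilde U)$.

In both cases, $\mathbb E[\omega_t\mid\text{past}]\ge\gamma$, and so $\mathbb E[e^{-\omega_t}\mid\text{past}]\le e^{-\gamma/2}$. Markov's inequality gives
$$\Pr\Big(\sum_{t\le\alpha}\omega_t\le W\Big)\le e^{W-\alpha\gamma/2}\le e^{-W}\le\delta .$$
If $\mathcal G$ holds and the algorithm has not stopped, then $\omega_t\le2d_t/j$ in each stage. This forces $\sum_t\omega_t\le2JW_0\le W$, which proves part 3. ∎

## 9 Proof of the One-Step Lemma, Lemma 8.3

Let $q=1+\eta\|x\|^2$. The Sherman–Morrison formula gives
$$\Delta(x)=\eta\operatorname{tr}C-\eta(1+\eta)\frac{x'Cx}{q}+\log q-k\log(1+\eta). \tag{5}$$
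As functions of $w=\sqrt\eta\,x$, the expressions $w'Cw/(1+\|w\|^2)$ and $\log(1+\|w\|^2)$ have gradients of norm at most $2\|C\|$ and $1$. This proves the Lipschitz bound.

Now take $x=Zg$. By polar decomposition, $x=C^{1/2}\bar g$, where $\bar g$ is the image of $g$ under a partial isometry. Here $\mathbb E\bar g\bar g'$ is the projector onto $\operatorname{range}(C)$, and $\mathbb E[\|\bar g\|^2\bar g\bar g']\preceq\kappa I$.

Let $Y$ be $C$ with its eigenvalues truncated at $2$. Expanding $\|C\bar g-qY\bar g\|^2\ge0$ gives
$$\frac{x'Cx}{q}=\frac{\|C\bar g\|^2}{q}\ge2\bar g'CY\bar g-q\|Y\bar g\|^2 .$$
Also $\mathbb E[\|x\|^2\|Y\bar g\|^2]\le4\,\mathbb E[\|\bar g\|^2\,\bar g'C\bar g]\le4\kappa\operatorname{tr}C$. Hence
$$\mathbb E\frac{x'Cx}{q}\ge2\operatorname{tr}(CY)-\operatorname{tr}Y^2-4\eta\kappa\operatorname{tr}C .$$
In (5), drop the factor $1+\eta$ from the negative term, and use $\log q\le\eta\|x\|^2$ and $\log(1+\eta)\ge\eta-\eta^2/2$. This yields
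$$\mathbb E\Delta\le\eta\operatorname{tr}(2C-I-2CY+Y^2)+4\eta^2\kappa\operatorname{tr}C+\eta^2k/2 .$$

An eigenvalue $s\le2$ contributes $-(s-1)^2$ to the first trace, and an eigenvalue $s>2$ contributes $-(2s-3)$. So this trace equals $-\mathcal H(C)$.

Since $\operatorname{rank}C\le r$, we have $\operatorname{tr}C\le2r+\mathcal H(C)$ and $k\le r+\mathcal H(C)$. Therefore
$$\mathbb E\Delta\le-\eta(1-4.5\eta\kappa)\mathcal H(C)+8.5\eta^2\kappa r .$$
The claim follows from $\eta\kappa\le1/9$. ∎

## 10 Proof of Theorem 4.1

**Part 1.** For a unit vector $u\perp\operatorname{range}(P)$, we have $\tilde A_t[P\ u]=[\sqrt k\,\Theta_t\ \ G_tu]$. Let $n_t$ be a unit normal to $\operatorname{range}(\Theta_t)$. With probability at least $1/2$, both $|n_t'G_tu|\ge1/2$ and $\|\tilde A_t\|\le4\sqrt n$.

In the basis $[\Theta_t\ n_t]$, the matrix $\tilde A_t[P\ u]$ is triangular. On this event its inverse has norm at most $11\sqrt n$. After normalization, its least singular value is at least $1/(44n)>\nu$. So every $F$ in Definition 1.2 has expected excess at least $1/2$, and $\gamma_\nu\ge1/(2n)$.

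The vectors $\tilde A_t'n_t$ are independent standard Gaussians in $\operatorname{range}(P)^\perp$. Thus any $n-r$ consecutive samples almost surely form an informative window. Proposition 2.1(2) now applies.

**Part 2.** The sequence $\tilde b=(\tilde b_t)$ is independent of $P$ and has the same law under both hypotheses. By Cauchy–Schwarz, it suffices to bound the advantage conditionally on $\tilde b$, uniformly in its value.

Let $Z_t=\sqrt k\,\Theta_t$. Given $\tilde b_t$, its law is invariant under right multiplication by orthogonal matrices, and $\pm n_t$ is uniform on the unit sphere of $\tilde b_t^\perp$. Consequently its odd moments vanish, and its columns are uncorrelated with common covariance
$$C_t=\frac kr\big(I-\mathbb E[n_tn_t'\mid\tilde b_t]\big).$$
The eigenvalues of $C_t$ are $1+1/r$, once, and $1-1/r^2$, $r$ times. Hence
$$\|C_t-I\|_F^2\le2/r^2. \tag{6}$$

Define the normalized Hermite tensors $h_d$ by
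$$e^{\langle u,x\rangle-\|u\|^2/2}=\sum_d\langle h_d(x),u^{\otimes d}\rangle/\sqrt{d!}\,.$$
Let $c_{t,d}=\mathbb E[h_d(Z_t)\mid\tilde b_t]$, and let $\iota_P$ be the isometry $Z\mapsto ZP'$. Integrating out $G_t$ in the generating function gives $\mathbb E[h_d(\tilde A_t)\mid P,\tilde b]=\iota_P^{\otimes d}c_{t,d}$.

Let $\tilde P$ be an independent copy of $P$. By orthonormality of the Hermite polynomials, the conditional squared advantage equals
$$\sum_{d_1+\dots+d_\alpha\le d_0}\mathbb E_{P,\tilde P}\prod_t\big\langle\iota_P^{\otimes d_t}c_{t,d_t},\ \iota_{\tilde P}^{\otimes d_t}c_{t,d_t}\big\rangle. \tag{7}$$

Put $\xi=\|P'\tilde P\|_F^2$ and $N=kr\le2r^2$. A factor in (7) equals $1$ for $d=0$ and vanishes for odd $d$. For $d=2$ it equals $\frac12\|C_t-I\|_F^2\,\xi$, which is at most $\xi/r^2$ by (6). For every $d$, its absolute value is at most $\|c_{t,d}\|^2\xi^{d/2}$.

Mehler's formula in $\mathbb R^N$ states that, for $0<s<1$,
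$$\sum_ds^d\|h_d(x)\|^2=(1-s^2)^{-N/2}\exp\frac{s\|x\|^2}{1+s}.$$
Take $s=1/N$ and use $\|Z_t\|_F^2=N$. This gives $\|c_{t,d}\|^2\le4N^d$.

Define
$$\psi(u)=1+\frac u{r^2}+4\sum_{i\ge2}(N^2u)^i .$$
Then (7) is at most $\sum_{m\le d_0/2}\psi_m\,\mathbb E\xi^m$, where $\psi_m$ is the coefficient of $u^m$ in $\psi(u)^\alpha$.

To bound the moments, write an $n\times r$ standard Gaussian matrix as $G=\tilde P(G'G)^{1/2}$. The two factors are independent, and $\mathbb E(G'G)^{1/2}=\mu I$ for a scalar $\mu$. Gordon's bound $\mathbb E\sigma_{\min}(G)\ge\sqrt n-\sqrt r$ gives $\mu^2\ge n/2$. The variable $\|P'G\|_F^2$ is chi-squared with $r^2$ degrees of freedom. By Jensen's inequality,
$$\mathbb E\xi^m\le\mu^{-2m}\,\mathbb E\|P'G\|_F^{2m}\le\big(2(r^2+2m)/n\big)^m .$$

Set $u_m=4(r^2+2m)/n\le8d_0/n$. The hypothesis on $d_0$ gives $8N^4r^2u_m\le1$, so $\psi(u_m)\le1+2u_m/r^2$. Since $\psi_m\le\psi(u_m)^\alpha/u_m^m$ and $\alpha\le nr^2/64$,
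$$\psi_m\,\mathbb E\xi^m\le2^{-m}\exp\Big(\frac{8\alpha(r^2+2m)}{nr^2}\Big)\le e^{r^2/8}\Big(\frac{e^{1/4}}2\Big)^m .$$
Summing over $m$ gives $\mathrm{Adv}^2\le3e^{r^2/8}$.

**Part 3.** Run the algorithm on the first $\alpha$ samples, and reject unless it returns a unit vector $\hat u$. For each of the other $n$ samples, compute
$$Y_t=\frac{(\|\tilde A_t\hat u\|^2-k)^2}{2k}.$$
Accept if their average is at most $7/8$.

Under $\mathcal Q$, given $\hat u$, the $Y_t$ are independent and nonnegative, with mean $1$ and second moment $3+12/k\le4$. Thus $\mathbb Ee^{-sY_t}\le e^{-s+2s^2}$ for $s\ge0$. Taking $s=1/32$ bounds the acceptance probability by $e^{-n/512}$.

Under $\mathcal P$, condition on $P$ and $\hat u$, and let $\rho=\|P'\hat u\|^2$. Then $\tilde A_t\hat u=\sqrt{k\rho}\,x+\sqrt{1-\rho}\,g$, where $x$ is a unit vector and $g$ is an independent standard Gaussian. So
$$\|\tilde A_t\hat u\|^2-k=2\sqrt{k\rho(1-\rho)}\,\langle x,g\rangle+(1-\rho)(\|g\|^2-k).$$
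It follows that $\mathbb EY_t=1-\rho^2$ and $\mathbb EY_t^2=O(1)$. If $\rho\ge1/2$, the mean is at most $3/4$, and Chebyshev's inequality gives acceptance with probability $1-O(1/n)$. ∎
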